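# Redundancy Sets the Cost of Forecasting a Role Cascade: Minimax Limits of Subcritical Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Puelma Touzel's mean-field theory of structuration, roles emerge in a cascade that a monitor is to forecast from identities sampled before onset. We determine the worst-case number of agents any such monitor needs to predict the stationary covariance spectrum, at fixed dimension and small fixed accuracy, as the noise floor $\epsilon$ tends to zero. For $M$ schemas spanning $R\ge2$ dimensions, any non-flat gain spectrum and a sufficiently large target gain, the number has exact order $\epsilon^{-2(M-R+2)}$, even when the gain spectrum is known. Each redundant schema therefore raises the exponent by two. If the gain eigenvalues are distinct, this many agents are needed merely to distinguish one active role axis from all $R$. When the number of schemas is unrestricted, finite signaling capacity limits the cost to $\exp[(1+o(1))\ln^2(1/\epsilon)/\ln\ln(1/\epsilon)]$. That value is sharp for every spectrum of rank at least two, at any gain where the orthogonal repertoire is fully active. The lower bounds conceal a coupling between roles in the orientation of a polygon of schemas. A minimum-distance monitor attains both.

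## Introduction

A warning that a transition is near says little about the state that will follow it. Rising variance and slow recovery are the standard warnings [1], and their statistical limits have been studied for model ecosystems [2] and for high-dimensional linear systems [3]. Linear fluctuations can also separate some bifurcation types, although they do not fix the nonlinear saturation [4]. Sanders *et al.* go one order further, testing numerically when the cubic term of a pitchfork can be estimated in advance [5].

Puelma Touzel [6] proposes a more ambitious forecast for agent populations. In his model a repertoire of schemas drives persistent identities apart along several role axes. His monitor inverts the subcritical covariance to obtain the repertoire's eigenvalues, and predicts the whole cascade from them. He names the number of sampled agents as the practical limit, without quantifying it.

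We find that number for the best possible monitor. Covariance inversion recovers the eigenvalues correctly, but these count unstable directions at the origin, and the population leaves the origin at ignition. Repertoires with identical eigenvalues can go on to activate one axis or all of them. The sections give:

- **I.** the forecasting problem, posed for the stationary mean-field dynamics of Ref. [6];
- **II.** its weak-noise sample cost, for fixed and for unrestricted repertoire size, with the conditions each result needs;
- **III.** the lower bounds, from pairs of repertoires with the same gain matrix and different cascades; and
- **IV.** a monitor that attains those bounds.

Several tools are borrowed. Two-point testing and minimum-distance estimation are classical [7]. Moment matching determines the rates for finite mixtures [8]. Closest in method is the work of Hundrieser *et al.* [9], who use Newton's identities to treat $M$ equally weighted atoms through $M$ moments. Equally spaced planar directions were used to cancel low moments in lower bounds for neural networks [10]. Exact uniqueness criteria for tensor decompositions are known to improve with the dimension spanned [11]. What we add is a Lipschitz moment bound at the sharp order $2(M-R+2)$, constructions that turn the last of those moments into a different cascade, and the sharp constant at finite capacity.

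## I. A minimal monitoring problem

### A. The population

A repertoire $H$ has rows $g_1,\dots,g_M\in\mathbb R^d$, held fixed and played with equal frequency. We measure time in identity decay times and absorb the read sensitivity into the $g_m$, leaving the loop-gain matrix unchanged. The mean-field dynamics, Eq. (2) of Ref. [6], becomes

$$
d\omega=-\nabla E\,dt+\sqrt{2\epsilon}\,dB_t,\qquad
E=\tfrac12|\omega|^2+\tfrac14|\omega|^4-\Lambda F,\qquad
F=\sum_m\psi(g_m\cdot\omega). \tag{1}
$$

Here $\epsilon=\sigma_\omega^2/2\gamma$ is the noise floor, $\psi''(z)=e^{-z^2/2}$, and $\psi(0)=\psi'(0)=0$. Agents are independent, with stationary density proportional to $e^{-E/\epsilon}$. Its covariance $\mathbf C$ has eigenvalues $v_1\ge\dots\ge v_d$.

The repertoire enters through its *moment forms* $p_j$:

$$
F=\sum_{j\ge1}\psi_jp_j,\qquad p_j(\omega)=\sum_m(g_m\cdot\omega)^{2j},\qquad
\psi_j=\frac{(-1)^{j-1}}{2^j\,j!\,(2j-1)}. \tag{2}
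$$

Covariance inversion estimates $p_1$. For a polynomial, $\|\cdot\|$ denotes the sum of the absolute values of its coefficients. This norm is submultiplicative, and $\|p_j\|\le(dU)^j$, where $U=\sum_m|g_m|^2$ is the total signaling power.

### B. The monitor

Fix $A=\mathrm{diag}(\mu_1,\dots,\mu_R,0,\dots,0)$ with $\mu_1\ge\dots\ge\mu_R>0$ and $R\ge2$. For $M\ge R$, let $\mathcal H_M$ be the set of $M$-row repertoires with $H^\top H=A$, zero rows allowed. Let $\mathcal H_\infty$ be their union. Every member has $U=\operatorname{tr}A$.

The monitor knows everything except which member is present. It draws $n$ identities at a subcritical gain $0<\Lambda_0<1/\mu_1$, and must predict every $v_k$ at a target gain $\Lambda_*$ to within $\delta$. Let $n_M(\epsilon)$ be the least $n$ for which some monitor succeeds with probability at least $3/4$ on every member of $\mathcal H_M$.

The *thickness* is the number of active role axes. We say it equals $k$ when $v_1,\dots,v_k\ge4\delta$ and the other eigenvalues are at most $\delta$. A successful monitor distinguishes different thicknesses. Limits are taken as $\epsilon\to0$, and constants $c,C$ may depend on all parameters held fixed.

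### C. Role wells

A *well* is a global minimizer of $E$. Suppose energies $E_\epsilon$ of the form (1), with bounded $\Lambda U$, converge in $C^2$ on bounded sets. Suppose the limit $E_0$ has finitely many wells $w_\sigma$, all nondegenerate. Let the *depth* $E_\sigma$ be the minimum of $E_\epsilon$ near $w_\sigma$. Laplace's method gives

$$
\mathbf C=\sum_\sigma\pi_\sigma w_\sigma w_\sigma^\top+o(1),\qquad
\pi_\sigma\propto\frac{e^{-E_\sigma/\epsilon}}{\sqrt{\det\nabla^2E_0(w_\sigma)}}. \tag{3}
$$

The quartic confinement controls the tails uniformly.

*Wells at large gain.* Consider a repertoire without zero rows whose energy is even in each coordinate. Suppose the longest signed sums $z=\sum_ms_mg_m$, $s_m=\pm1$, form one orbit under coordinate sign changes and have $R$ nonzero coordinates. Then at all sufficiently large gains the wells are nondegenerate and are exactly

$$
w_\sigma=(\sigma_1x_1,\dots,\sigma_Rx_R,0,\dots,0),\qquad \sigma\in\{\pm1\}^R,\quad x_l>0. \tag{4}
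$$

To see this, note that $\Lambda^{-4/3}E(\Lambda^{1/3}x)$ is uniformly coercive and converges locally uniformly to $|x|^4/4-\sqrt{\pi/2}\max_z z\cdot x$. The limit has one minimizer on the ray of each longest $z$, and no others. Reversing one sign cannot lengthen such a $z$, so $s_mg_m\cdot z\ge|g_m|^2>0$. Near these minimizers the convergence is therefore $C^2$, with positive definite limiting Hessian. Each continues to a unique local minimum, and symmetry makes their depths equal.

## II. The cost of a forecast

Both results are stated here. Their lower bounds are proved in Sec. III and their upper bounds in Sec. IV.

**Result 1 (fixed repertoire size).** *Let $\mu_1>\mu_R$ and $M\ge R$. For every sufficiently large $\Lambda_*$, depending on $A$ and $M$, and every sufficiently small $\delta$,*

$$
c\,\epsilon^{-2(M-R+2)}\le n_M(\epsilon)\le C\,\epsilon^{-2(M-R+2)} \tag{5}
$$

*for all small $\epsilon$. If $\mu_1,\dots,\mu_R$ are distinct, the lower bound already holds for deciding between thickness $1$ and thickness $R$.*

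Call the orthogonal repertoire $\{\sqrt{\mu_l}\,e_l\}$ *fully active* at a gain where it has a well with $R$ nonzero coordinates. By Eq. (4), this includes all sufficiently large gains.

**Result 2 (finite capacity).** *Let the spectrum be arbitrary, and let the orthogonal repertoire be fully active at $\Lambda_*$. For every sufficiently small $\delta$,*

$$
\ln n_\infty(\epsilon)=(1+o(1))\frac{L^2}{\ln L},\qquad L=\ln\frac1\epsilon. \tag{6}
$$

*The lower bound already holds for deciding between thickness $1$ and thickness $R$.*

The upper bounds hold for every spectrum, target gain and $\delta>0$. The lower bounds also cover a monitor that follows its $n$ agents for a time $T$ and adaptively resets the gain within $[0,\Lambda_0]$ at finitely many times. In that case they bound $n(1+T)$.

A rough count explains Eq. (5). The form $p_j$ enters the subcritical log-density at order $\epsilon^{j-1}$, and Eq. (3) requires it to accuracy $\epsilon$. Measuring it therefore costs $\epsilon^{-2j}$ agents. The proofs show that the last form needed is exactly $j=M-R+2$.

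## III. Cascades concealed by a polygon

### A. What a rotation reveals

For $K\ge2$ and a linear map $\Gamma:\mathbb R^2\to\mathbb R^d$, a *polygon* of phase $\theta$ consists of the schemas

$$
g_m(\theta)=\Gamma\bigl(-\sin(\theta+\pi m/K),\ \cos(\theta+\pi m/K)\bigr),\qquad 0\le m<K.
$$

Write $\Gamma^\top\omega=s(\cos\phi,\sin\phi)$. Expanding in exponentials and summing over roots of unity gives

$$
\sum_m(g_m\cdot\omega)^{2j}=K\Bigl(\frac s2\Bigr)^{2j}\sum_{|q|K\le j}(-1)^{qK}\binom{2j}{j-qK}\cos\bigl(2qK(\phi-\theta)\bigr). \tag{7}
$$

Forms with $j<K$ do not depend on the phase. In particular, the polygon always contributes $\frac K2\Gamma\Gamma^\top$ to $A$, so $\|\Gamma\|_{\rm op}^2\le2\mu_1/K$.

Consider two repertoires that differ only in the phase of one polygon. We show that the laws of the monitor's complete record differ in total variation by at most

$$
\mathrm{TV}\le\Lambda_0\sqrt{n(1+T)}\;\frac{|\theta-\theta'|}{\epsilon}\,(B\epsilon)^K,\qquad B=\frac{(d+8)\mu_1}{1-\Lambda_0\mu_1}. \tag{8}
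$$

Distinguishing them with probability $3/4$ requires $\mathrm{TV}\ge1/2$.

*Step 1: the landscape.* For standard Gaussian $Z$ we have $\psi''(z)=\mathbb E\cos(zZ)$, so $|\psi^{(2K)}|$ is largest at zero. The remainder $\tilde\psi(z)=\psi(z)-\sum_{j<K}\psi_jz^{2j}$ therefore satisfies $|\tilde\psi'|\le|z|^{2K-1}/K$ and $|\tilde\psi''|\le|z|^{2K-2}/K$. By Eq. (7), $\partial_\theta F=\sum_m\tilde\psi'(g_m\cdot\omega)\,\partial_\theta g_m\cdot\omega$. Hence

$$
|\partial_\theta F|\le s^{2K},\qquad|\nabla\partial_\theta F|\le2\sqrt{\mu_1}\,s^{2K-1}.
$$

*Step 2: the cloud.* Since $z\psi'(z)\le z^2$, we have $\omega\cdot\nabla E\ge m_0|\omega|^2$ with $m_0=1-\Lambda_0\mu_1$. For $Y_p=\mathbb E|\omega|^{2p}$, integration by parts at stationarity gives $m_0Y_p\le\epsilon(d+2p-2)Y_{p-1}$. Thus

$$
Y_p\le(\epsilon/m_0)^p\prod_{i=0}^{p-1}(d+2i).
$$

Along a controlled trajectory, Itô's formula gives $\dot Y_p\le2p[\epsilon(d+2p-2)Y_{p-1}-m_0Y_p]$, which preserves this bound by induction on $p$. It follows that $\mathbb E s^{2p}\le(B\epsilon)^p$ for $p\le2K$.

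*Step 3: the record.* Let $P_u$ be the stationary law of $(1-u)E+uE'$, to which Step 2 also applies. One initial identity contributes relative entropy

$$
\int_0^1(1-u)\,\mathrm{Var}_{P_u}\Bigl(\frac{E-E'}\epsilon\Bigr)du\le\Lambda_0^2(\theta-\theta')^2\epsilon^{-2}(B\epsilon)^{2K}.
$$

By Girsanov's theorem its trajectory adds $(4\epsilon)^{-1}\mathbb E\int_0^T|\nabla(E-E')|^2dt$, which is at most $T$ times the same bound. Summing over agents and applying Pinsker's inequality proves Eq. (8).

### B. Removing one role axis

Choose $k<R$ with $\mu_k>\mu_{k+1}$, and set $K=M-R+2$. Let $\{\xi_m\}$ consist of the phase-zero polygon with $\Gamma=\sqrt{2/K}\,[e_k,e_{k+1}]$ and the other $R-2$ basis vectors of $\mathbb R^R$. These $M$ vectors satisfy $\sum\xi_m\xi_m^\top=I_R$. Every rotation $O$ of $\mathbb R^R$ therefore gives a repertoire

$$
H(O)=\{A^{1/2}O\xi_m\}\in\mathcal H_M .
$$

*The symmetric repertoire.* The energy of $H(I)$ is even in each coordinate. The signed sums of the polygon's $\xi_m$ have as convex hull a regular $2K$-gon, with vertices at angles $\pi/2K+\pi m/K$. After stretching by $A^{1/2}$, the longest are the four at $\pm\pi/2K$ and $\pi\pm\pi/2K$. Thus Eq. (4) holds at large $\Lambda_*$. Equation (3) gives $\mathbf C\to\mathrm{diag}(x_1^2,\dots,x_R^2,0,\dots,0)$, so the thickness is $R$ whenever $4\delta<\min_l x_l^2$.

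*Rotation couples the roles.* Let $X_{ab}=e_be_a^\top-e_ae_b^\top$ and $O=e^{\theta X_{ab}}$. At $\theta=0$ the schemas move with velocity $A^{1/2}X_{ab}A^{-1/2}g_m$, the inverse being taken on $\mathbb R^R$. A well obeys $\Lambda_*\sum_m\psi'(g_m\cdot w)g_m=(1+|w|^2)w$. Its depth therefore changes at rate

$$
\begin{aligned}
\partial_\theta E_\sigma&=-(1+|x|^2)\,w_\sigma^\top A^{1/2}X_{ab}A^{-1/2}w_\sigma=\kappa_{ab}\,\sigma_a\sigma_b,\\
\kappa_{ab}&=(1+|x|^2)\,x_ax_b\,\frac{\mu_a-\mu_b}{\sqrt{\mu_a\mu_b}} .
\end{aligned} \tag{9}
$$

This is an Ising coupling between the two role signs.

*The hard pair.* For $(a,b)=(k,k+1)$, the rotation only changes the polygon's phase. Take $\theta=\lambda\epsilon$. By Eqs. (3) and (9), the limiting covariance changes only in its $(k,k+1)$ and $(k+1,k)$ entries, which become $-x_kx_{k+1}\tanh(\lambda\kappa_{k,k+1})$. For a large constant $\lambda$ the thickness is $R-1$. Equation (8) then requires $n(1+T)\ge c\,\epsilon^{-2K}$, the lower bound in Eq. (5).

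### C. Removing all but one

Now let the eigenvalues be distinct and take $k=1$. The case $R=2$ is already proved. For $R\ge3$ we arrange the role signs in a frustrated ring, in the sense of Toulouse [12], with one bond controlled by the polygon.

Put $s_b=\sigma_b\sigma_{b+1}$ for $b<R$, and $s_R=-\sigma_R\sigma_1$. Their product is $-1$, so every pattern breaks an odd number of bonds ($s_b=-1$). The patterns breaking only bond $b$ are $\pm\sigma^{(b)}$, where $\sigma^{(b)}$ has $b$ plus signs followed by minus signs. The $R$ vectors $\sigma^{(b)}$ are linearly independent.

By Eq. (9), some multiple $X_b$ of $X_{b,b+1}$ (indices modulo $R$) changes the depths at rate $-s_b$. For $O(J)=e^{J_RX_R}\cdots e^{J_1X_1}$, the depths are smooth in $J$ and

$$
E_\sigma(J)=E_\sigma(0)-\sum_bJ_bs_b+O(|J|^2).
$$

The map $J\mapsto(E_{\sigma^{(b)}})_{b\le R}$ has derivative $2I-\mathbf 1\mathbf 1^\top$ at zero, which is invertible for $R\ge3$. For small $t>0$, the inverse function theorem gives $J=t\mathbf 1+O(t^2)$ at which these $R$ depths are exactly equal. Every other pattern breaks at least three bonds and lies higher by at least $4t+O(t^2)$. Fix such a $t$. The wells span $R$ dimensions, so the thickness is $R$ for small $\delta$.

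Now decrease $J_1$ by $\lambda\epsilon$. The derivative $\partial E_{\sigma^{(b)}}/\partial J_1$ is $1+O(t)$ for $b=1$ and $-1+O(t)$ otherwise. The pair $\pm\sigma^{(1)}$ thus falls at least $\lambda\epsilon$ below all others. For large $\lambda$, Eq. (3) gives thickness $1$.

The factor $e^{J_1X_1}$ acts first, so this change only turns the polygon, through an angle $O(\epsilon)$. Equation (8) applies again and completes the lower bounds of Result 1.

### D. A weak fringe on an orthogonal repertoire

For Result 2 the polygon grows as the noise falls.

*The base.* The function $\psi(\sqrt t)$ has derivative $\frac12\int_0^1e^{-tu^2/2}du$, and hence negative second derivative. On $\mathbb R^R$, the orthogonal energy therefore has positive definite Hessian in the variables $\omega_l^2$. It increases in the square of each remaining coordinate. When the repertoire is fully active, its wells are consequently nondegenerate and of the form (4).

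*The fringe.* For a small fixed $\eta$, lower the orthogonal strengths to $\mu_1-(R-1)\eta$ and $\mu_l-\eta$ for $l\ge2$. In each plane $(1,l)$ add a polygon with

$$
\Gamma_l=\sqrt{2\eta/K_l}\,[e_1,e_l],\qquad K_l\in\{K,K+1\},\qquad K=\Bigl\lfloor\frac L{2\ln L}\Bigr\rfloor .
$$

This restores $H^\top H=A$ at every choice of phases $\theta_l$.

In polar coordinates $(r_l,\phi_l)$ on that plane, Eq. (7) splits the polygon's contribution to $F$ into a radial part $\eta r_l^2/2+O(\eta^2/K)$ and an angular part $D_l$ of size at most $e^{O(K)}K^{-2K}$. Both estimates hold in $C^2$ on bounded sets. Moreover,

$$
D_l=-a_l\bigl[\cos\bigl(2K_l(\phi_l-\theta_l)\bigr)+O(1/K)\bigr],\qquad
a_l=2K_l|\psi_{K_l}|\Bigl(\frac{\eta r_l^2}{2K_l}\Bigr)^{K_l}. \tag{10}
$$

Indeed, for $j=K_l+i$ we have $|\psi_j/\psi_{K_l}|\le K^{-i}$. The binomial coefficients with $q\ge1$ sum to at most $\sum_{h\le i}\binom{2j}h\le(2e(K_l+1))^i$. That term is therefore at most $a_l(C/K)^i$.

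*Choosing the polygon sizes.* Let $E^\eta$ be the energy that keeps only the terms $\eta r_l^2/2$ from the polygons. For small $\eta$ its wells still have the form (4), with Hessians bounded below. The angles $\phi_l$ of its positive well stay in a compact subset of $(0,\pi/2)$. Since

$$
|\sin2\phi|\le|\sin2K\phi|+|\sin2(K+1)\phi|,
$$

we can choose $K_l$ with $|\sin2K_l\phi_l|\ge c$, where $c$ is independent of $\eta$ and $K$. Restoring the radial remainders preserves the sign symmetry and changes $2K_l\phi_l$ by $O(\eta^2)$. For small $\eta$ the bound survives with $c/2$.

*The hard pair.* At any phases the energy converges to $E^\eta$, so Eq. (3) applies. With all phases zero it is even in each coordinate, and the thickness is $R$.

Now set $\theta_l=\pi/4K_l$. At the wells $w_\sigma$ of the energy without angular parts, Eq. (10) gives

$$
D_l(w_\sigma)=-a_l[\sigma_1\sigma_l\sin2K_l\phi_l+O(1/K)].
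$$

This value depends on $\sigma$ only through $\sigma_1\sigma_l$, since $D_l$ is even on its plane. The angular parts shift each depth by $-\Lambda_*\sum_lD_l(w_\sigma)$, with a second-order error at most $e^{O(K)}K^{-4K}$. Each product $\sigma_1\sigma_l$ has a preferred value, and exactly one antipodal pair satisfies all the preferences. It lies below the other patterns by at least

$$
e^{-O(K)}K^{-2K}\ge\epsilon\,\exp\Bigl[\frac L{\ln L}\bigl(\ln\ln L-O(1)\bigr)\Bigr]\gg\epsilon .
$$

The thickness is therefore $1$. Turning the polygons one at a time and adding the bounds (8) gives $\ln[n(1+T)]\ge(2K-2)L-O(K)$. This is the lower bound in Eq. (6).

## IV. Monitoring: attaining the bounds

The monitor fits a repertoire $H'$ to the subcritical cloud and reports its covariance at $\Lambda_*$. Primes refer to $H'$. Constants in Steps 1–3 do not depend on $M$.

*Step 1: the fit.* The rescaled identity $x=\omega/\sqrt\epsilon$ has density $\rho\propto e^{-W}$, where

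$$
W=\tfrac12|x|^2+\tfrac\epsilon4|x|^4-\Lambda_0\sum_j\psi_j\epsilon^{j-1}p_j(x).
$$

For $\epsilon\le1$ we have $m_0|x|^2/2\le W\le|x|^2/2+|x|^4/4$, so $\rho$ is bounded below on the cube $[-1,1]^d$. Derivatives of $W$ of any fixed order are uniformly bounded there, by Eq. (2).

Let $\mathcal D$ be the $L^1$ distance between cumulative distribution functions on the cube. The monitor selects $H'$ in its class whose distance to the empirical law is within $n^{-1/2}$ of the infimum. The expected distance from the empirical law to the true one is at most $2^{d-1}n^{-1/2}$. By Markov's inequality and the triangle inequality, with probability at least $3/4$,

$$
\mathcal D(\rho,\rho')\le2^{d+3}n^{-1/2}.
$$

We work on this event.

*Step 2: from the fit to the moments.* For $k\ge1$ write $W'-W=\Lambda_0(Q+\tilde Q)$, where $Q=\sum_{j\le k}\psi_j\epsilon^{j-1}(p_j-p_j')$. Fix a smooth cutoff $\chi\ge0$, supported inside the cube and equal to one on $[-\frac12,\frac12]^d$. Set $V=\chi\nabla Q$. Integration by parts, as in score matching [13], gives

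$$
\int\rho\,\nabla(W'-W)\cdot V=\int(\rho-\rho')f,\qquad f=\nabla W'\cdot V-\operatorname{div}V .
$$

Integrating once more in each coordinate bounds the right side by $\mathcal D\sup|\partial_1\cdots\partial_df|\le C^k\|Q\|\mathcal D$.

On the left, $\int\rho\chi|\nabla Q|^2\ge C^{-k}\|Q\|^2$. This follows by expanding $\nabla Q$ in Legendre polynomials on the smaller cube, whose coefficients grow at most exponentially in the degree, and using $Q(0)=0$. Finally, $|\nabla\tilde Q|\le\sum_{j>k}\epsilon^{j-1}\|p_j-p_j'\|$ on the cube. Dividing by $\|Q\|$ yields

$$
\sum_{j\le k}|\psi_j|\epsilon^{j-1}\|p_j-p_j'\|\le C^k\Bigl(n^{-1/2}+\sum_{j>k}\epsilon^{j-1}\|p_j-p_j'\|\Bigr). \tag{11}
$$

*Step 3: from the landscape to the forecast.* Since $0\le F\le U|\omega|^2/2$, there is a fixed radius $r$ outside which $E\ge1+|\omega|^2$ for all $\Lambda\le\Lambda_*$. The partition function is at least $c\epsilon^{d/2}$, so that region carries $o(1)$ mass and second moment. Comparing densities inside the ball gives

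$$
\|\mathbf C-\mathbf C'\|_{\rm op}\le\frac C\epsilon\sup_{|\omega|\le r}|F-F'|+o(1). \tag{12}
$$

This also bounds the error in each $v_k$, at all gains up to $\Lambda_*$ simultaneously.

*Step 4: fixed repertoire size.* Let $K=M-R+2$ and $\Delta_k=\max_{j\le k}\|p_j-p_j'\|$. Appendix A proves that throughout $\mathcal H_M$,

$$
\|p_j-p_j'\|\le C^j\Delta_K\qquad\text{for every }j. \tag{13}
$$

Taking $k=K$ in Eq. (11) gives $\epsilon^{K-1}\Delta_K\le C(n^{-1/2}+\epsilon^K\Delta_K)$. Hence $\Delta_K\le C\epsilon^{1-K}n^{-1/2}$ for small $\epsilon$. Equations (2) and (13) give $\sup_{|\omega|\le r}|F-F'|\le C\Delta_K$. The forecast error is then at most $C\epsilon^{-K}n^{-1/2}+o(1)$, which completes Result 1.

*Step 5: finite capacity.* Let $S=\max(1,\mu_1r^2)$. Appendix B proves that throughout $\mathcal H_\infty$, for every $K$ and $|\omega|\le r$,

$$
|F(\omega)-F'(\omega)|\le C\Bigl(\tau+\frac{S^K}{(K!)^2}\Bigr),\qquad \tau=\max_{j\le K}|p_j(\omega)-p_j'(\omega)|, \tag{14}
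$$

with $C$ depending only on $S$.

Fix $0<\alpha<1$ and take $K=\lceil(1+\alpha)L/(2\ln L)\rceil$. Then $K!=\epsilon^{-(1+\alpha)/2+o(1)}$ and $C^K=\epsilon^{o(1)}$. Apply Eq. (11) with $k=K+1$ and $n=\lceil\epsilon^{-2k}\rceil$, bounding the tail through $\|p_j\|\le(dU)^j$. This gives $\tau\le C^KK!\,\epsilon^2=o(\epsilon)$. The second term in Eq. (14) is also $o(\epsilon)$, so the forecast error tends to zero. We used $\ln n=(1+\alpha+o(1))L^2/\ln L$, and letting $\alpha\to0$ completes Result 2.

## V. Discussion

*What the spectrum leaves open.* Each hard pair shares its entire gain matrix, so no function of that matrix gives the thickness in general. Near-orthogonality does not repair this. For $M=R$, Sec. III B removes an axis using overlaps of order $\epsilon$. In Sec. III D the fringe carries an arbitrarily small fixed share of the power. For a flat spectrum, strict convexity and permutation symmetry make the orthogonal repertoire fully active at every gain above ignition. At any such gain, a fringe can reduce the avalanche class of Ref. [6] to a single axis.

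*Fixed repertoires.* The hard pairs depend on $\epsilon$, but most of the cost remains without that tuning. A small fixed rotation in Sec. III B or C gives two fixed repertoires with different limiting thickness. By Eq. (8), separating them still takes at least $c\,\epsilon^{-2(M-R+1)}$ agents.

*Waiting for ignition.* In Sec. III B all other schemas are orthogonal to the polygon. Step 2 of Sec. III A can then be applied to the projection on its plane, with $\mu_k$ in place of $\mu_1$. That lower bound thus holds for every fixed $\Lambda_0<1/\mu_k$. When $\mu_1>\mu_k>\mu_{k+1}$, even observing the first bifurcation leaves it in force.

*Logging the context.* Labelled actions reduce the exponent to at most three for every fixed $M$. Suppose each sampled agent also reports an action $a_i=\pm1$ in each known context $m$, with conditional mean $\sqrt{2/\pi}\,\psi'(g_m\cdot\omega_i)$. For each context define

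$$
Z(g)=\frac1n\sum_{|x_i|\le1}\Bigl[\sqrt{2/\pi}\,\psi'(\sqrt\epsilon\,g\cdot x_i)-a_i\Bigr]x_i .
$$

Then $Z(g_m)=O(n^{-1/2})$ in probability. On the ball $|g|^2\le\mu_1$, the Jacobian of $Z$ is at least $c\sqrt\epsilon\,I$ with probability tending to one. Minimizing $|Z|$ there recovers $g_m$ within $O((n\epsilon)^{-1/2})$. Equation (12) needs only bounded total power, so $n=C\epsilon^{-3}$ suffices. A platform's choice of what to disclose therefore changes the exponent of its monitor's cost.

*Scope.* The results concern the stationary law of Eq. (1) at fixed schema strengths. They do not treat finite-rate sweeps, in which agents can remain in shallower wells, or the partner fluctuations that the mean-field reduction discards. They are worst-case statements at fixed dimension, and we make no claim about the monitor's running time. The cost for typical repertoires remains open, as does the exact exponent for a flat spectrum at fixed $M>R$.

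## Appendix A: Redundancy bounds the moments needed

We prove Eq. (13), with $K=M-R+2$. It suffices to show $\Delta_M\le C\Delta_K$. Indeed, Newton's identities give $p_j=\sum_{i=1}^M(-1)^{i-1}\Pi_ip_{j-i}$ for $j>M$, where the elementary symmetric functions $\Pi_i$ are polynomials in $p_1,\dots,p_M$. Submultiplicativity and induction then give $\|p_j-p_j'\|\le C^j\Delta_M$.

For an even polynomial $f$ put $\nu(f)=\sum_m[f(g_m)-f(g_m')]$. Up to constants, $\Delta_k$ is the norm of $\nu$ on even polynomials of degree at most $2k$.

*Isolating a line.* Let the line $\ell=\mathbb Re$ contain $k$ nonzero schemas, and let $k_0$ schemas be zero. Among the other $M-k-k_0$, some $R-1$ are linearly independent modulo $\ell$. A single linear form vanishes on these and equals one at $e$. For each remaining schema off $\ell$, take another form that vanishes on it and equals one at $e$. Their product $\Phi$ has

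$$
\deg\Phi=K-k-k_0\ge1. \tag{A1}
$$

It vanishes at each schema off $\ell$ to at least that schema's multiplicity. Sharing one factor among $R-1$ schemas is what lowers the order from $M$ to $K$. We use linear coordinates $(t,y)$ with $e=(1,0)$.

*Identifiability.* Suppose $\Delta_K=0$. Let $\ell$ contain $k$ nonzero schemas of $H$ and $k'$ of $H'$, with squared $t$-coordinates $a_m$ and $a_m'$. Testing $\nu$ on the even polynomials $\Phi\Phi't^i$ gives $\sum a_m^j=\sum(a_m')^j$ for $j_0\le j\le K$, where $j_0=K-\lfloor(k+k')/2\rfloor\ge1$.

Equivalently, the function $N(u)=\#\{a_m>u\}-\#\{a_m'>u\}$ on $u>0$ is orthogonal to $u^{j_0-1}q(u)$ whenever $\deg q\le\lfloor(k+k')/2\rfloor$. It is integer valued with total variation at most $k+k'$, so it changes sign at most $\lfloor(k+k')/2\rfloor$ times. Choosing $q$ with the same signs forces $N=0$. This holds on every line, so $H$ and $H'$ agree up to row signs and order.

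*The limiting functional.* Suppose now that $\Delta_K/\Delta_M\to0$ along a sequence of pairs. By compactness and identifiability, we may pass to a subsequence and change row signs and order so that both repertoires converge to the same limit. We may also arrange that no two nonzero limiting rows are opposite. Let the distinct nonzero limits be $b_i$, with multiplicities $k_i$, and let zero have multiplicity $k_0$. Split $\nu$ into the corresponding clusters $\nu_i$, each of total mass zero.

Let $\zeta$ be the largest absolute value among the local moments

$$
\nu_i\bigl((x-b_i)^\alpha\bigr),\ \ 1\le|\alpha|\le k_i,\qquad\quad
\nu_0(x^\alpha),\ \ |\alpha|=2,4,\dots,2k_0 .
$$

Every higher local moment (of even order, at zero) is $o(\zeta)$. To see this, apply Newton's identities to the $k_i$ numbers $v\cdot(g_m-b_i)$, for a fixed vector $v$. A power sum of order above $k_i$ is a polynomial in the first $k_i$ with no constant or linear term. Those first sums tend to zero, and differ between the repertoires by $O(\zeta)$. Powers of finitely many linear forms span the monomials of each degree, which gives the claim. At zero, use the numbers $(v\cdot g_m)^2$.

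Taylor expansion about the clusters now gives $\Delta_M\le C\zeta$. Along a further subsequence, $\nu/\zeta$ converges on even polynomials to

$$
\mathcal Lf=\sum_{i\ge1}\sum_{1\le|\alpha|\le k_i}c_{i\alpha}\,\partial^\alpha f(b_i)+\sum_{|\alpha|=2,4,\dots,2k_0}c_{0\alpha}\,\partial^\alpha f(0),
$$

with some coefficient nonzero. Since $\Delta_K/\zeta\to0$, $\mathcal L$ annihilates every even polynomial of degree at most $2K$.

*The contradiction.* Suppose a cluster $b_i\neq0$ has a nonzero coefficient, and let $\ell$ be its line. Take $k$, $\Phi$ and $(t,y)$ as above, for the limiting repertoire. Among the derivatives $\partial_t^a\partial_y^\beta$ with nonzero coefficient at nonzero clusters on $\ell$, choose one with $h=|\beta|$ maximal. Test with

$$
f=\Phi^2\,y^\beta\,t^{2k_0+h}\,q(t^2),\qquad\deg q\le k-h .
$$

This polynomial is even and has degree at most $2K$. It vanishes to order greater than $2k_0$ at zero, and to order at least $2k_i\ge k_i+1$ at each cluster off $\ell$. Those clusters contribute nothing. On $\ell$, maximality of $h$ leaves only the transverse derivative

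$$
u(t)=\partial_y^\beta f(t,0)=\beta!\,t^{2(K-k)+h}q(t^2).
$$

The clusters on $\ell$ have coordinates $t_i$ with distinct nonzero squares. There are two cases.

- If $h\ge1$, then $\mathcal Lf$ involves $u^{(a)}(t_i)$ for $0\le a\le k_i-h$. These are at most $k-h+1$ values, and Hermite interpolation of $q$ prescribes them freely.
- If $h=0$, it involves $u^{(a)}(t_i)$ for $1\le a\le k_i$. Since $K>k$, we have $u'=t^{2(K-k)-1}\tilde q(t^2)$ with $\tilde q$ an arbitrary polynomial of degree at most $k$. These $k$ values are again free.

In either case some $q$ gives $\mathcal Lf\ne0$, which is impossible. Only the coefficients at zero remain. They vanish on testing with monomials of even degree at most $2k_0\le2K$. This contradiction proves Eq. (13).

## Appendix B: Extrapolation at finite capacity

Truncating an expansion is the usual way to extrapolate an analytic function [14]. Applied to Eq. (2), it supplies one factor $1/K!$. The second factor in Eq. (14) uses the equal weights of the schemas.

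Fix $|\omega|\le r$ and put $a_m=(g_m\cdot\omega)^2$, so that $\sum a_m\le S$. The polynomial $\Pi(z)=\prod_m(1+a_mz)$ has coefficients $0\le\Pi_j\le S^j/j!$. On the disc $|z|\le1/(2S)$,

$$
|\Pi-1|\le e^{1/2}-1<\tfrac23,\qquad\ln\Pi=\sum_{j\ge1}(-1)^{j-1}p_jz^j/j .
$$

Let $G$ be this series truncated at degree $K$, and $G'$ its counterpart for $H'$. On the disc, $|G|,|G'|\le\ln2$ and $|G-G'|\le\tau$, so $|e^G-e^{G'}|\le2\tau$.

The functions $e^G$ and $\Pi$ agree through degree $K$. By Cauchy's estimate, each of the first $K$ terms of $\Pi-\Pi'$ is at most $2\tau$ on the disc. The remaining terms sum to at most $1/K!$. The logarithm is 3-Lipschitz on $|w-1|\le2/3$, so a second Cauchy estimate gives, for every $j$,

$$
|p_j-p_j'|\le3j(2S)^j\,(2K\tau+1/K!).
$$

Finally, $\sum_j|\psi_j|\le1$ and $j|\psi_j|(2S)^j\le S^j/j!$. Splitting Eq. (2) at $j=K$ therefore gives

$$
|F-F'|\le\tau+3e^S\frac{S^K}{K!}\Bigl(2K\tau+\frac1{K!}\Bigr).
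$$

Since $KS^K/K!$ is bounded in $K$, this is Eq. (14).
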